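# Entropic selection of escape routes in marginal high-dimensional landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a marginal quadratic random landscape on the sphere, the optimal path joining the two minima within a horizon $\hat T$ crosses the lowest saddle. We ask how small the temperature $T$ must be for conditioned trajectories to take this route. At fixed $\hat T$, with dimension $N\to\infty$ and $T\to0$ at any relative rate, we prove that they escape along the eigenvectors whose distance from the spectral edge is asymptotically closest to $T\Phi(\hat T)$, where $\Phi>0$ is explicit. The lowest saddle is crossed for $T\ll N^{-2/3}$. For $T\sim N^{-2/3}$, the route jumps through saddles of index $1,2,3,\dots$ as the horizon is shortened. For $T\ge N^{-1/2+\kappa}$, $\kappa>0$, and hence in the mean-field order of limits, the trajectory approaches no saddle at all.

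---

Weak-noise theory describes a rare transition by a single optimal path. In high dimension, a large number of directions fluctuate around that path, and their entropy can compete with its cost. The competition is strongest in marginal landscapes, where many routes have nearly the same cost.

Louis-Sarrola, Ros and Urbani [1] solved the finite-horizon escape problem for quadratic landscapes on the sphere, taking $T\to0$ at fixed $N$. Their path follows a great circle through the lowest saddle at every horizon. They suggest that abrupt changes of route may occur in rugged landscapes. Conditional Dynamical Mean-Field Theory (DMFT) [2,3] takes $N\to\infty$ first. Do the two orders of limits select the same route?

In low dimension, Gaussian fluctuations are known to change the dominant channel between two minima [4]. A short horizon can favour a shorter route over a higher barrier [5], and a separation of timescales can make trajectories avoid the saddle [6]. In fixed dimension, fluctuations also determine which minimizing geodesics a Brownian bridge follows [7]. The general idea is that of order by disorder [8]. These results do not cover a diverging number of nearly degenerate channels.

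Here we determine the route in the model of [1], for every joint limit $N\to\infty$, $T\to0$ at fixed horizon. Abrupt changes of route turn out to need no ruggedness.

**Rare paths in quadratic Gaussian landscapes.** Let
$$H(\sigma)=-\tfrac12\sigma^{\mathsf T}J\sigma,\qquad J=W+\frac{J_0}{N}\mathbf 1\mathbf 1^{\mathsf T},\qquad \|\sigma\|^2=N,$$
where $W$ is a GOE matrix with off-diagonal variance $1/N$. We consider the marginal case $0\le J_0\le1$.

Write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues and $d_j=\lambda_N-\lambda_{N-j}$ for the *levels*, with unit eigenvectors $e_j$. In the variable $x=\sigma/\sqrt N$, the minima are $\pm e_0$, and $\pm e_j$ are stationary points of index $j$. The limiting density of levels is
$$\rho(d)=\frac1{2\pi}\sqrt{d(4-d)},\qquad \int_0^4\frac{\rho(d)}{d}\,\mathrm dd=1 .$$
With $D=\lambda_N-J$ and $\epsilon=T/N$, Langevin dynamics has generator
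$$\epsilon\Delta_S-\tfrac12\nabla_S\langle x,Dx\rangle\cdot\nabla_S .$$
As in [1], we start at $e_0$ and condition on $\langle x(\hat T),e_0\rangle=q$. The transition between the minima is $q=-1$.

Let $y(t)$ be the component of $x(t)$ orthogonal to $e_0$, and set $\omega=\pi/\hat T$ and $s_t=\sin\omega t$. The *escape direction* $u$ is defined by
$$a=\frac2{\hat T}\int_0^{\hat T}s_t\,y(t)\,dt,\qquad u=\frac a{|a|}.\tag{1}$$
The *weight* of a set $I$ of indices is $\sum_{j\in I}u_j^2$.

**The selected route.** Define
$$\Phi(\hat T)=4\int_0^4\rho(d)\,f(d\hat T)\,\mathrm dd,\qquad f(z)=\frac3z-1+\sum_{k\ge2}\frac{2z}{z^2+\pi^2(k^2-1)},\tag{2}$$
$$\delta^*=T\,\Phi(\hat T)-\frac{8(1+q)}{\hat T}.\tag{3}$$
In the End Matter we show that $\hat T\Phi(\hat T)$ decreases strictly from $12$ to $0$ as $\hat T$ goes from $0$ to $\infty$. Below, all limits are in probability over the disorder and the conditioned trajectory.

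**Theorem 1.** *Fix $J_0\in[0,1]$ and $\hat T>0$. Let $N\to\infty$ and $T\to0$ at any relative rate, with $0\le1+q=O(T)$. Then*
$$\sup_{t\le\hat T}\big|x(t)-\cos(\omega t)\,e_0-\sin(\omega t)\,u\big|\to0 .$$
*Moreover, for every $\gamma>0$, the indices $j\ge1$ such that*
$$|d_j-\delta^*|\le\min_{i\ge1}|d_i-\delta^*|+\gamma\,(T+N^{-2/3})$$
*have weight tending to one.*

The kinetics is thus the uniform rotation found in [1]. The geometry depends on how $\delta^*$ compares with the spacing $N^{-2/3}$ of the lowest levels.

**A cascade of saddles.** For $T\ll N^{-2/3}$, Theorem 1 gives $u_1^2\to1$, which is the route of [1].

Now take $J_0<1$, $q=-1$ and $T=\vartheta N^{-2/3}$. The variables $N^{2/3}d_j$ converge in law to $\Lambda_j-\Lambda_0$, where $\{-\Lambda_j\}$ is the GOE Airy point process [9]. This process has correlation densities, so ties have probability zero. The trajectory therefore crosses a single saddle, whose index converges in law to
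$$k^*=\operatorname*{argmin}_{j\ge1}\big|\Lambda_j-\Lambda_0-\vartheta\,\Phi(\hat T)\big|.$$
As $\hat T$ decreases from $\infty$ to $0$, the index $k^*$ takes every value $1,2,3,\dots$ in turn. It jumps from $j$ to $j+1$ at the sample-dependent horizon where
$$\vartheta\,\Phi(\hat T)=\tfrac12(\Lambda_j+\Lambda_{j+1})-\Lambda_0 .$$
Successive escape directions are orthogonal, so each change is discontinuous.

For $q=-1$ and $T\gg N^{-2/3}$, the weight lies on indices $j\simeq\frac{2}{3\pi}N(T\Phi)^{3/2}$, and the overlap with the lowest saddle vanishes.

The final overlap matters as well. For $q=-1+pT$ with $0<p<3/2$, there is a unique horizon $\hat T_c$ with $\hat T_c\Phi(\hat T_c)=8p$. The selected level satisfies $\delta^*>0$ exactly when $\hat T<\hat T_c$.

**Mean-field instantons avoid the saddles.** The number of eigenvectors that share the escape direction reveals a second temperature scale.

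**Theorem 2.** *In the setting of Theorem 1, let $q=-1$ and fix $\kappa>0$.*

*(i) Some block of at most $N^{\kappa}(1+NT^2)$ consecutive indices has weight tending to one.*

*(ii) The largest weight of a block of at most $N^{-\kappa}NT^2$ consecutive indices tends to zero.*

For $T\ge N^{-1/2+\kappa}$, part (ii) gives $\max_j|u_j|\to0$. The whole trajectory is then asymptotically orthogonal to every saddle. Since $T$ may vanish arbitrarily slowly, a diagonal argument extends both theorems to the limit $N\to\infty$ followed by $T\to0$. The two limits therefore commute for the kinetics but not for the route.

**The mechanism.** We outline the calculation here and give the proofs in the Supplemental Material (SM). Relative to the same conditioned process with $D=0$, a path has weight $e^{-S/4\epsilon}$, where
$$S=m(\hat T)+\int_0^{\hat T}\big(|Dy|^2-m^2+2Tm\big)\,dt,\qquad m=\langle y,Dy\rangle .\tag{4}$$
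Suppose that the path rotates towards a low level $d$, and that the stiffer modes contribute $m_>(t)$ to $m$. The part of $S$ that depends on $d$ is approximately
$$\frac{\hat T}{8}d^2-2d\int_0^{\hat T}s_t^2\,\big(m_>(t)-T\big)\,dt+2(1+q)\,d.\tag{5}$$
The first term is the zero-temperature cost, which is only quadratic in $d$. The second would vanish if the stiff modes obeyed equipartition, $m_>=T$.

Along the conditioned path they do not. The harmonic $\sin k\omega t$ of mode $j$ has variance
$$\frac{4\epsilon}{\hat T\,[d_j^2+\omega^2(k^2-1)]},$$
where the shift from $k^2$ to $k^2-1$ comes from the refocusing of great circles at the antipode. The resulting excess of fluctuations favours higher saddles. Summing these variances turns (5) into $\frac{\hat T}8(d-\delta^*)^2$ plus a constant.

**Discussion.** At fixed horizon, the optimal path describes the geometry of the transition between the minima only for temperatures up to order $N^{-2/3}$. Above this scale, the selected directions lie increasingly deep in the spectrum. Conditional DMFT finds paths of unexpectedly high energy in rugged landscapes [2,3]. It would be interesting to know whether the same mechanism contributes there.

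Our results do not cover fixed $T>0$, fixed $q>-1$, or horizons growing with $N$. They suggest a conjecture for the transition between the minima at fixed low temperature. Since $\Phi\propto\hat T^{-3/2}$ at large $\hat T$, the condition $T\Phi\sim N^{-2/3}$ would place the cascade at $\hat T\sim N^{4/9}$. This is well before the kinetic crossover at $N^{2/3}$ found in [1]. We have not proved this extrapolation.

### References

1. T. Louis-Sarrola, V. Ros, P. Urbani, arXiv:2611.36284.
2. T. Rizzo, Phys. Rev. B **104**, 094203 (2021).
3. P. Charbonneau, G. Folena, E. M. Malatesta, T. Rizzo, F. Zamponi, arXiv:2505.00107.
4. L. Kikuchi, R. Adhikari, J. Kappler, arXiv:2203.12947.
5. S. P. Fitzgerald, A. Bailey Hass, G. Díaz Leines, A. J. Archer, arXiv:2210.11280.
6. R. Börner, R. Deeley, R. Römer, T. Grafke, V. Lucarini, U. Feudel, arXiv:2311.10231.
7. P. Hsu, Probab. Theory Relat. Fields **84**, 103 (1990); R. Neel, arXiv:math/0605700.
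8. J. Villain, R. Bidaux, J.-P. Carton, R. Conte, J. Physique **41**, 1263 (1980).
9. A. Bloemendal, B. Virág, Probab. Theory Relat. Fields **156**, 795 (2013), Theorem 1.5.
10. L. Erdős, H.-T. Yau, J. Yin, Adv. Math. **229**, 1435 (2012).
11. H. J. Brascamp, E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
12. K. Itô, H. P. McKean, *Diffusion Processes and Their Sample Paths* (Springer, 1965), §7.15.

---

## End Matter: The weight of a path

Let $P$ be the conditioned law, and let $P_0$ be the same law with $D=0$. For $U=\frac12\langle x,Dx\rangle$, the formulas of Girsanov and Itô give the density of the unconditioned process with respect to spherical Brownian motion:
$$\exp\Big(-\frac{U(x(\hat T))-U(e_0)}{2\epsilon}-\int_0^{\hat T}\Big[\frac{|\nabla_SU|^2}{4\epsilon}-\frac12\Delta_SU\Big]dt\Big).$$
Here $|\nabla_SU|^2=|Dy|^2-m^2$ and $\Delta_SU=\operatorname{tr}D-Nm$. This density is a bounded continuous function of the path, so conditioning yields
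$$dP=Z^{-1}e^{-S/4\epsilon}\,dP_0,$$
with $S$ as in (4). Let $\theta_t$ be the angle between $x(t)$ and $e_0$. Since $0\le m\le|Dy|\sin\theta$,
$$S\ge\int_0^{\hat T}\cos^2\theta\;|Dy|^2\,dt\ge0.\tag{6}$$

## Properties of $\Phi$

**Positivity and limits.** The partial fraction expansion of $\coth$ gives
$$f(z)=\coth z-1+\sum_{k\ge1}\frac{2\pi^2z}{(z^2+\pi^2(k^2-1))(z^2+\pi^2k^2)}>0 .$$
We have $zf(z)\to3$ as $z\to0$, and $f(z)=O(z^{-2})$ as $z\to\infty$. By dominated convergence, $\hat T\Phi\to12$ as $\hat T\to0$, and
$$\hat T^{3/2}\,\Phi(\hat T)\to\frac4\pi\int_0^\infty\sqrt z\,f(z)\,dz\qquad(\hat T\to\infty).$$

**Monotonicity.** It suffices to show that $zf(z)$ decreases strictly. Write
$$zf(z)=\int_0^\infty e^{-w}\,\mathcal K(\pi^2w/z^2)\,dw,\qquad \mathcal K(v)=3+2\sum_{k\ge2}e^{-v(k^2-1)}-\sqrt{\pi/v}.$$
Then $\mathcal K'>0$ is equivalent to
$$\psi(v):=\frac{4v^{3/2}}{\sqrt\pi}\sum_{k\ge2}(k^2-1)e^{-v(k^2-1)}<1 .$$
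Poisson summation gives
$$\sum_{k\in\mathbb Z}(k^2-1)e^{-vk^2}=\sqrt{\frac\pi v}\sum_{l\in\mathbb Z}\Big(\frac1{2v}-1-\frac{\pi^2l^2}{v^2}\Big)e^{-\pi^2l^2/v}.$$
The terms with $l\ne0$ are negative. For $v\le1/2$, therefore,
$$\psi(v)\le e^v\big(1-2v+2v^{3/2}/\sqrt\pi\big)\le e^v(1-v)<1.$$
For $v\ge1/2$, every term of $\psi$ is decreasing. ∎

---

# Supplemental Material

## A. Gaussian description of the conditioned path

### A.1 Spectral input and conventions

We use two results on random matrices.

- *Edge convergence* [9]. For $J_0\le1$, the variables $N^{2/3}(2-\lambda_{N-j})$ converge jointly in law to a strictly increasing, divergent sequence.
- *Rigidity* [10], transferred from $W$ to $J$ by interlacing. Define $\bar d_j$ by $N\int_0^{\bar d_j}\rho=j$. With probability tending to one,
$$|2-\lambda_{N-j}-\bar d_j|\le N^{-2/3+o(1)}\min(j,N-j)^{-1/3}\qquad(1\le j<N).$$

By tightness, it suffices to treat deterministic spectra that satisfy rigidity and $|2-\lambda_N|+d_1\le CN^{-2/3}$. For these, $\|D\|\le5$, the empirical law of the levels tends to $\rho$, and
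$$\#\{j:d_j\le\ell\}\le CN\ell^{3/2}\qquad(\ell\ge N^{-3/5}).\tag{7}$$

Set
$$n=N-1,\qquad \eta=\max(T,N^{-4/5}),\qquad \mathcal N=\eta/\epsilon\ge N,\qquad \xi=T+N^{-2/3}.$$
Then $\eta\le\xi\le2\eta^{5/6}$. The final angle $\theta_f=\arccos q$ satisfies $\pi-\theta_f\le C\eta^{1/2}$. Time integrals run over $[0,\hat T]$.

An event is *negligible* if its probability is at most $\exp(-\mathcal N\eta^{-\kappa})$ for some $\kappa>0$ and all large $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\kappa>0$ the bound $|X|\le\eta^{-\kappa}Y$ holds, uniformly in time, outside a negligible event. "Whp" means with probability tending to one.

The law $P_0$ is invariant under the action of $O(n)$ on $y$. Consequently, under $P$ and given its orbit under a compact subgroup, the path has the Haar law reweighted by $e^{-S/4\epsilon}$. This gives the following bound.

> **Orbit bound.** If $S\le S_0$ on a part of the orbit of Haar measure at least $\varrho$, then $S\le S_0+8\epsilon\log(1/\varrho)$ with conditional probability at least $1-\varrho$.

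We apply it to spherical caps. A cap of radius $\gamma$ in $S^{K-1}$ has measure at least $(c\gamma)^K$.

### A.2 The polar angle

**Lemma 1.** *Under $P_0$, $\;\theta_t-\theta_ft/\hat T\prec\eta+\sqrt{\eta s_t}$.*

*Proof.* Conjugate the radial generator by $\sin^{(n-1)/2}\theta$. A bridge of $\theta$ between interior points becomes a Brownian bridge of diffusivity $\epsilon$, reweighted by $e^{-\int V(\theta)}$. Here
$$V(\theta)=\frac{\epsilon(n-1)(n-3)}{4\sin^2\theta}$$
on $(0,\pi)$, and $V=+\infty$ elsewhere.

Since $V$ is convex, its Feynman–Kac kernel is log-concave by Prékopa's theorem [11]. The drift of the bridge is therefore nonincreasing in $\theta$. Two bridges with the same final point, driven by the same noise, never increase their distance. Apply this once at each end, using time reversal, and let the endpoints tend to $0$ and $\theta_f$. This couples $\theta$, within distance $2\eta$, to the bridge from $\eta$ to $\min(\theta_f,\pi-\eta)$.

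Consider the unweighted Brownian bridge with the latter endpoints. It stays at distance at least $c(\eta+s_t)$ from $\{0,\pi\}$ with probability $1-O(e^{-c\mathcal N})$. On that event $\int V\le C\epsilon N^2/\eta\le CN$. The reweighted bridge thus has density at most $e^{CN}$ with respect to the unweighted one.

Finally, let $\zeta$ be the deviation of the unweighted bridge from its mean. For every $\kappa>0$, the variable $\epsilon^{-1/2}\sup_t|\zeta_t|/s_t^{1/2-\kappa}$ has a Gaussian tail. Hence $|\zeta_t|\le(\eta s_t)^{1/2-\kappa}$ outside an event that remains negligible after reweighting. ∎

### A.3 The transverse motion

Let $\mathbf n_0$ be uniform on $S^{n-1}$. Let $B$ be a two-sided Brownian motion in $\mathbb R^n$ with coordinate variance $2\epsilon|\tau|$. Take $\mathbf n_0$, $B$ and $\theta$ independent. The skew-product decompositions of spherical and Euclidean Brownian motion [12] realize $P_0$ as
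$$y(t)=\beta_t\big(\mathbf n_0+B(\tau_t)\big),\qquad \beta_t=\frac{\sin\theta_t}{|\mathbf n_0+B(\tau_t)|},\qquad \dot\tau_t=\beta_t^{-2},\quad\tau_{\hat T/2}=0 .$$
We realize $P$ on the same space through its density. Define
$$\bar\tau_t=-\omega^{-1}\cot\omega t,\qquad G_t=s_tB(\bar\tau_t).$$

**Lemma 2.** *Under $P_0$ there is a scalar $\alpha_t\prec\eta^{1/2}$ such that*
$$y(t)=(s_t+\alpha_t)\mathbf n_0+G_t+O_\prec(\eta^{5/8}),\qquad G_t\prec\eta^{1/2},\qquad y(\hat T)-\sin\theta_f\,\mathbf n_0\prec\eta^{3/4}.$$
*The exceptional events depend only on $(B,\theta)$.*

*Proof.* Since $n\epsilon\le\eta$, chi-squared tails and the maximal inequality on a grid of mesh $\eta$ give
$$B(\tau)-B(\tau')\prec\sqrt{\eta\,(\eta+|\tau-\tau'|)}\qquad(|\tau|,|\tau'|\le1/\eta).\tag{8}$$
The same argument on dyadic intervals gives $|B(\tau)|\le\eta^{1/2-\kappa}(1+|\tau|)^{1/2+\kappa}$ for all $\tau$, outside a negligible event. Hence $G_t\prec\eta+\sqrt{\eta s_t}$.

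Put $\bar s_t=\sin(\theta_ft/\hat T)$, so that $\bar s_t\ge cs_t$ and $|\bar s_t-s_t|\le C\eta^{1/2}$. On the interval where $\bar s_t\ge\eta^{3/4}$, Lemma 1 gives $\sin\theta_t=\bar s_t(1+O_\prec(\eta^{1/8}))$. A continuity argument starting at $\hat T/2$ and using (8) then gives
$$|\tau_t|\le C/\bar s_t,\qquad B(\tau_t)\prec\sqrt{\eta/\bar s_t},\qquad \beta_t-\bar s_t\prec\sqrt{\eta\bar s_t}.$$
Outside this interval $|y|\prec\eta^{3/4}$. Thus, for all $t$,
$$y(t)-\bar s_t\mathbf n_0\prec\eta^{3/4}+\sqrt{\eta\bar s_t}.$$
This proves the claim at $t=\hat T$. It also proves the expansion where $s_t\le\eta^{1/4}$, with $\alpha_t=\bar s_t-s_t$.

Where $s_t>\eta^{1/4}$, we have $\beta_t=s_t(1+O_\prec(\eta^{1/4}))$, and so $\tau_t-\bar\tau_t\prec\eta^{1/4}/s_t$. By (8), $\beta_tB(\tau_t)-G_t\prec\eta^{5/8}$. Take $\alpha_t=\beta_t-s_t$. ∎

Expand $G_t=\sum_{k\ge1}g_kh_k(t)$ with $h_k=\sin k\omega t$, and let $g=G-sg_1$. The identity $(s^2(h_k/s)')'=-\omega^2(k^2-1)sh_k$ gives
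$$\omega^2(k^2-1)\int h_kG=\int s^2(h_k/s)'\,dB(\bar\tau_t).$$
Since $d\bar\tau_t=dt/s_t^2$, the right-hand sides for $k$ and $l$ have coordinate covariance $\epsilon\hat T\omega^2(k^2-1)\delta_{kl}$. The coordinates $g_{k,j}$ with $k\ge2$ are therefore independent centred Gaussians, of variance $4\epsilon/[\hat T\omega^2(k^2-1)]$.

### A.4 Including the landscape

**Lemma 3.** *Every $P_0$-negligible event is $P$-negligible. Under $P$, $\;D\mathbf n_0\prec\eta^{1/2}$.*

*Proof.* The event $|\mathbf n_0-e_1|\le\eta$ has $P_0$-probability at least $(c\eta)^N$. On it, Lemma 2 and $d_1^2\le\eta$ give $S\prec\eta$. Thus $Z\ge\exp(-\mathcal N\eta^{-\kappa})$ for every $\kappa>0$ and large $N$.

Since $S\ge0$, the first claim follows. The bound $P(S>S_0)\le e^{-S_0/4\epsilon}/Z$ also gives $S\prec\eta$ under $P$. Inserting Lemmas 1 and 2 in (6) gives the second claim. ∎

Let $r=y-sa$, so that $\int sr=0$, and let $\mathbf n_1=(\mathbf n_0+g_1)/|\mathbf n_0+g_1|$. Lemmas 2 and 3 give, under $P$,
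$$a=(1+\alpha')\mathbf n_1+O_\prec(\eta^{5/8}),\qquad r=\alpha''_t\,a+g+O_\prec(\eta^{5/8}),\tag{9}$$
with scalars $\alpha',\alpha''_t$, and
$$\alpha',\ \alpha''_t,\ g,\ r,\ Da\ \prec\eta^{1/2},\qquad y(\hat T)-\sin\theta_f\,a\prec\eta^{3/4}.\tag{10}$$
Together with Lemma 1, this proves the first statement of Theorem 1.

## B. Selection of the escape direction

We run the same argument twice, with cutoffs $\ell=\eta^{2/5}$ and then $\ell=\eta^{7/10}$. Subscripts $<$ and $>$ denote restriction to the modes $j\ge1$ with $d_j\le\ell$ and $d_j>\ell$. There are $n_<\le CN\ell^{3/2}$ modes of the first kind. Set
$$b=a_<,\qquad M=\langle a,D_>a\rangle,\qquad \mu=\ell\,\eta^{1/20}.$$

### B.1 Higher harmonics of the stiff modes

**Lemma 4.** *Whp under $P$, $\;\int|g_<|^2\le2\eta^{21/20}$ and*
$$\int s^2m_>=\Big(\frac{3\hat T}8+o(1)\Big)M+T\int_0^4\rho(d)\sum_{k\ge2}\frac{d}{d^2+\omega^2(k^2-1)}\,\mathrm dd+o(\eta).$$

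*Proof.* By (9) and (10),
$$Da-D\mathbf n_1,\ \ Dr-Dg\prec\eta^{5/8},\qquad m-s^2\langle\mathbf n_1,D\mathbf n_1\rangle\prec\eta,$$
while $m\prec\eta^{1/2}$ and $m(\hat T)\prec\eta^{5/4}$. Using $\int sr=0$, we obtain
$$S=F(\mathbf n_1)+\int|Dg|^2+O_\prec(\eta^{9/8}),\qquad F(v)=\frac{\hat T}2|Dv|^2-\frac{3\hat T}8\langle v,Dv\rangle^2\ge0 .$$

Define a law $Q$ under which $\mathbf n_1$ and $(B,\theta)$ are independent. The density of $\mathbf n_1$ is proportional to $e^{-F/4\epsilon}$. The pair $(B,\theta)$ has its $P_0$-law reweighted by $e^{-\int|Dg|^2/4\epsilon}$.

Fix a small $\kappa>0$. Let $\mathcal G$ be the event that the bounds on $(B,\theta)$ in Section A hold with factor $\eta^{-\kappa}$, and that $|D\mathbf n_1|\le\eta^{1/2-\kappa}$. Its complement is $P$-negligible. It is also $Q$-negligible, by the proof of Lemma 3 and the inequality $F(v)\ge\hat T|Dv|^2/8$.

On $\mathcal G$, at fixed $(B,\theta)$, the map $\mathbf n_0\mapsto\mathbf n_1$ is a diffeomorphism of the sphere with Jacobian $e^{O(N|g_1|)}$. On $\mathcal G$, therefore, $dP/dQ$ is constant up to a factor $\exp O(\mathcal N\eta^{1/8-C\kappa})$. Since $Q(\mathcal G)\to1$, every event $\mathcal A$ satisfies
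$$P(\mathcal A\cap\mathcal G)\le e^{\mathcal N\eta^{1/9}}Q(\mathcal A).\tag{11}$$

Under $Q$, the $g_{k,j}$ with $k\ge2$ are independent centred Gaussians of variance
$$\frac{4\epsilon}{\hat T\,[d_j^2+\omega^2(k^2-1)]}.$$
The covariance of $g$ in $L^2$ has norm $O(\epsilon)$ and trace $O(\eta)$. By Bernstein's inequality and the Gaussian tail bound, each of the following statements fails with $Q$-probability at most $2e^{-c\mathcal N\eta^{1/10}}$:

- $\int s^2\langle g,D_>g\rangle$ is within $\eta^{21/20}$ of its mean.
- $\int|g_<|^2$ is within $\eta^{21/20}$ of its mean, which is $O(\eta\ell^{3/2})$.
- $\big|\int s^3\langle D_>\mathbf n_1,g\rangle\big|\le\eta^{11/20}|D\mathbf n_1|$.

By (11), all three hold whp under $P$. The first mean equals the spectral term in the lemma, up to $o(\eta)$. Finally, (9) gives
$$m_>=(s^2+2s\alpha'')M+2s\langle D_>\mathbf n_1,g\rangle+\langle g,D_>g\rangle+O_\prec(\eta^{9/8}).$$
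Multiply by $s^2$ and integrate. ∎

### B.2 First harmonic of the stiff modes

**Lemma 5.** *If $\langle a,Da\rangle\le\mu$ whp, then $M=4T/\hat T+o(\eta)$ whp.*

*Proof.* Let $L_{ij}$ be the derivative along the rotation of the whole path given by $L_{ij}y=y_ie_j-y_je_i$. Set $v=D_>^{-1}a_>$ and
$$X=\sum_{d_i\le\ell<d_j}\frac{a_ia_j}{d_j}L_{ij},\qquad\text{so that}\quad Xy=\langle b,y\rangle v-\langle v,y\rangle b .$$
We have $L_{ij}(a_ia_j)=a_i^2-a_j^2$. By the invariance of $P_0$, every smooth $\varphi(a)$ satisfies
$$E_P[\varphi\,XS]=4\epsilon\,E_P\Big[X\varphi+\varphi\Big(|b|^2\sum_{d_j>\ell}\frac1{d_j}-n_<\langle v,a\rangle\Big)\Big].\tag{12}$$
Choose
$$\varphi=\chi\big(\langle a,Da\rangle/\mu\big)\tanh\mathcal M,\qquad \mathcal M=(\hat TM-4T)/\eta,$$
where $0\le\chi\le1$ is smooth, equals $1$ on $[0,1]$ and vanishes beyond $2$.

All terms in (12) are bounded by a power of $N$, so negligible events may be discarded. We may thus assume
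$$\langle a,Da\rangle\le2\mu,\qquad \sup_t|r|^2\le\eta^{0.99},\qquad |a|=1+o(1).$$
Then $m\le5\mu$, $|b|=1+o(1)$, and
$$|a_>|^2\le M/\ell=o(1),\qquad |v|\le|a_>|/\ell,\qquad \langle v,a\rangle\le M/\ell^2,\qquad |Db|^2\le2\mu\ell .$$

We compute $XS$ term by term, using $\int|Dy|^2=\frac{\hat T}2|Da|^2+\int|Dr|^2$. First,
$$\tfrac{\hat T}2X|Da|^2=\hat T\big(|b|^2M-\langle v,a\rangle|Db|^2\big)=\hat TM\,(1+o(1)).$$
Second,
$$\big|X|Dr|^2\big|\le2|r|^2\big(|b||D^2v|+|v||D^2b|\big)\le C|r|^2(\sqrt\mu+\ell)=o(\eta).$$
Third,
$$Xm=2\langle b,y\rangle\langle a_>,y\rangle-2\langle v,y\rangle\langle Db,y\rangle,\qquad\text{so}\quad |Xm|\le C|a_>||y_>||y|.$$
At the final time $|y|^2=O(\eta)$, so $Xm(\hat T)=o(\eta)$. At all times $|y_>|\le|a_>|+|r|$, so
$$|(m-T)Xm|\le C\mu\,(M/\ell+|r|^2)=o(M+\eta).$$
Altogether, $XS=\hat TM+o(M+\eta)$.

We turn to the right side of (12). By (7), the levels in $(\ell,\ell_0]$ contribute $O(\sqrt{\ell_0})$ to $N^{-1}\sum_{d_j>\ell}d_j^{-1}$. This sum therefore tends to $\int\rho(d)/d=1$. Next,
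$$\epsilon n_<\langle v,a\rangle\le CT\ell^{-1/2}M=o(M).$$
Finally, $|XM|+|X\langle a,Da\rangle|\le CM/\ell\le C$, so $\epsilon|X\varphi|\le C/\mathcal N=o(\eta)$.

Dividing (12) by $\eta$ now gives
$$E_P[\chi\,\mathcal M\tanh\mathcal M]\le o(1)\big(1+E_P[\chi|\mathcal M|]\big).$$
Since $|\mathcal M|\le1+\mathcal M\tanh\mathcal M$, the left side tends to zero. By assumption $\chi=1$ whp, so $\mathcal M\to0$ in probability. ∎

Combine Lemmas 4 and 5 with (2), (3) and $\sin^2\theta_f=2(1+q)+O(T^2)$. Under the hypothesis of Lemma 5, whp
$$2\int s^2(m_>-T)-\sin^2\theta_f=\frac{\hat T}4\delta^*+o(\eta).\tag{13}$$

### B.3 The soft modes

**Lemma 6.** *If $\langle a,Da\rangle\le\mu$ whp, then whp the vector $\hat b=b/|b|$ satisfies*
$$|(D-\delta^*)\hat b|^2\le\min_{j\ge1}(d_j-\delta^*)^2+o(\xi^2)+C\eta\ell^{3/2}\log(1/\eta).$$

*Proof.* By (10) and Lemma 5, whp equation (13) holds together with
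$$\sup_t\,(|r|^2+m_>)\le\eta^{0.99},\qquad \big||b|^2-1\big|\le\eta^{1/4},\qquad |y(\hat T)-\sin\theta_f\,a|\le\eta^{0.74}.$$
These conditions are invariant under rotations of the soft modes. Fix an orbit of $O(n_<)$ on which they hold.

Write $h=|D\hat b|$ and $\bar m=\langle\hat b,D\hat b\rangle\le h$. Uniformly on the orbit,
$$m_<(t)=s_t^2\bar m+O\big(\eta^{1/4}(h+\eta)\big),\qquad \int|Dr_<|^2=O(\eta\ell^{3/2}),$$
$$m_<(\hat T)=\sin^2\theta_f\,\bar m+O\big(\eta^{1.24}h+\eta\ell^{3/2}\big).$$
Up to a constant on the orbit, $S$ equals exactly
$$m_<(\hat T)+\frac{\hat T}2|b|^2h^2+\int|Dr_<|^2-\int m_<^2-2\int(m_>-T)\,m_< .$$
By (13), this is
$$\frac{\hat T}8\big(4h^2-3\bar m^2-2\delta^*\bar m\big)+o(h^2+\eta^2)+O(\eta\ell^{3/2}).$$
Completing the square,
$$S=\text{const}+\frac{\hat T}8\Psi+o(\Psi+\eta^2)+O(\eta\ell^{3/2}),\qquad \Psi=|(D-\delta^*)\hat b|^2+3(h^2-\bar m^2).$$
Here we used $h^2\le2\Psi+2\delta^{*2}$ and $\delta^*=O(\eta)$.

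Let $d_k$, with $k\ge1$, be the level closest to $\delta^*$. Then $d_k\le2|\delta^*|+d_1\le C\xi<\ell$, so $e_k$ is a soft mode. On the cap $|\hat b-e_k|\le\eta$, we have $\Psi\le(d_k-\delta^*)^2+C\ell^2\eta$. Apply the orbit bound with $\varrho=(c\eta)^{n_<}$, and use $\epsilon n_<\le C\eta\ell^{3/2}$. ∎

### B.4 Proof of Theorem 1

First take $\ell=\eta^{2/5}$, so that $\mu=\eta^{9/20}$. The hypothesis of Lemmas 5 and 6 holds by (10). These lemmas give, whp,
$$\langle a,Da\rangle\le M+|b|^2|D\hat b|\le C\xi+C\eta^{4/5}\sqrt{\log(1/\eta)}\le\eta^{3/4}.$$
This is the hypothesis for $\ell=\eta^{7/10}$. With that cutoff, $\eta\ell^{3/2}\log(1/\eta)=o(\eta^2)$, and Lemma 6 yields
$$\sum_j\hat b_j^2\,\Big[(d_j-\delta^*)^2-\min_{i\ge1}(d_i-\delta^*)^2\Big]=o(\xi^2).$$
Every bracket is nonnegative. It exceeds $\gamma^2\xi^2$ at each index excluded in Theorem 1. Since $|u-\hat b|\to0$, the theorem follows. ∎

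The second pass also shows that $\langle a,Da\rangle\le C\xi$ whp.

## C. The number of participating modes

We now prove Theorem 2. Here $q=-1$ and $\delta^*=T\Phi(\hat T)$, and we may assume $\kappa<1/10$.

If $T\le N^{-2/3+\kappa/2}$, part (ii) is empty and part (i) follows from Theorem 1 and rigidity. Assume the opposite inequality, so that $\eta=T$. By Theorem 1, the block $I_*$ of levels in $[\delta^*/2,2\delta^*]$ has weight $1-o(1)$.

Set $\varsigma=1/(N\sqrt T)$, and note that
$$\epsilon=\varsigma\,T^{3/2}=\varsigma^2NT^2 .$$
For levels in $[\delta^*/4,4\delta^*]$, rigidity gives
$$c\varsigma\big(|i-j|-N^{o(1)}\big)\le|d_i-d_j|\le C\varsigma\big(|i-j|+N^{o(1)}\big).\tag{14}$$

### C.1 Rotations inside a block

Let $I$ be a block of $K\ge N^{\kappa/4}$ consecutive levels in $[\delta^*/4,4\delta^*]$. Its width $\Delta$ is at most $C\min(K\varsigma,T)$. Write
$$w=a_I/|a_I|,\qquad y_I(t)=\nu_t\,w+z_t,\qquad z_t\perp w,$$
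and let $m_{I^c}$ be the contribution of the other modes to $m$.

Use (9), (10), Lemma 4 with $\ell=T^{7/10}$, and the bound $\langle a,Da\rangle\le CT$. They show that whp, for all such blocks at once,
$$\|z\|_{L^2}\le CT^{21/40},\qquad \sup_t m_{I^c}\le T^{0.99}.\tag{15}$$
For each $I$, condition (15) and the function $\nu_t$ are invariant under rotations of the modes in $I$. Fix an orbit on which (15) holds.

Choose a level $\delta$ of the block. Put $D'=D_I-\delta$, $m'=\langle y_I,D'y_I\rangle$ and $m_0=m_{I^c}+\delta|y_I|^2$. Up to a constant on the orbit,
$$S=\int\big[\,|D'y_I|^2-m'^2+2(\delta+T-m_0)\,m'\,\big].$$
Replacing $y_I$ by $\nu_tw$ changes this by at most $C\Delta T^{0.99}\|z\|_{L^2}=o(K\epsilon)$. With $\bar m=\langle w,D'w\rangle$, we obtain
$$S=\text{const}+A_2|D'w|^2-A_4\bar m^2+\lambda\bar m+o(K\epsilon).\tag{16}$$
The coefficients $A_2=\int\nu^2$, $A_4=\int\nu^4$ and $\lambda$ are bounded, and constant on the orbit.

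### C.2 Upper bound

Suppose $|a_I|\ge1/2$, which is also an invariant condition. Since $\int s\nu=\hat T|a_I|/2$, we have $A_2\ge\hat T/8$. The main term of (16) is
$$A_2\mathcal V+\phi(\bar m),\qquad \mathcal V=|D'w|^2-\bar m^2,\qquad \phi(z)=(A_2-A_4)z^2+\lambda z .$$
On the convex hull of the spectrum of $D'$, the minimum of $\phi$ is attained at an endpoint or at a critical point. By (14), some eigenvalue of $D'$ attains it up to $N^{o(1)}\varsigma^2$. Apply the orbit bound to the cap of radius $N^{-2}$ around the corresponding eigenvector. Outside conditional probability $N^{-K}$,
$$\mathcal V\le CK\epsilon\log N+N^{o(1)}\varsigma^2\le N^{o(1)}\varsigma^2K(1+NT^2).$$
By a union bound, whp this holds for all such blocks.

Suppose now that a block of size $K=R(1+NT^2)$, with $R\ge N^\kappa$, has weight $1-o(1)$. The quantity $\mathcal V$ is the variance of its levels under the weights $w_j^2$. Chebyshev's inequality and (14) give a sub-block of weight $1-o(1)$ and size at most
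$$N^{\kappa/4}\sqrt R\,(1+NT^2)\le R^{3/4}(1+NT^2).$$
Start from $I_*$, for which $R\le N$. After a bounded number of steps $R\le N^\kappa$, which proves (i).

### C.3 Lower bound

It suffices to consider nonempty blocks $I_0\subset I_*$ of size $K_0\le N^{1-\kappa}T^2$. Form $I$ by adding on each side a flank of $K_1=\lfloor N^{1-\kappa/2}T^2\rfloor$ levels. Then $K_1\ge N^{\kappa/2}-1$ and $K_0=o(K_1)$. By (14), $I$ stays within $[\delta^*/4,4\delta^*]$.

Since $\Delta^2\le CK^2\varsigma^2=o(K\epsilon)$, only the linear term of (16) remains. Up to a factor $e^{o(K)}$, the conditional law of $w$ is therefore the probability measure with density proportional to $e^{-\lambda\bar m/4\epsilon}$.

One of the two flanks, call it $I_1$, satisfies $\lambda d_i\le\lambda d_j$ for all $i\in I_1$ and $j\in I_0$. Under the last measure, condition on the coordinates in the other flank and on the directions of $w_{I_0}$ and $w_{I_1}$. The ratio
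$$\frac{|w_{I_0}|^2}{|w_{I_0}|^2+|w_{I_1}|^2}$$
then has the $\mathrm{Beta}(K_0/2,K_1/2)$ law, reweighted by a nonincreasing function. It is thus stochastically smaller than that Beta law. For fixed $\gamma>0$, it exceeds $\gamma$ with probability at most $e^{-c_\gamma K_1}$.

This ratio bounds the weight of $I_0$ from above. The exponential bound absorbs both the factor $e^{o(K)}$ and a union bound over at most $N^2$ blocks. This proves (ii). ∎
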